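\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\allowdisplaybreaks

\begin{document}

\title{Multi-Message Private Information Retrieval with Random Stopping: Capacity for Non-Increasing Stopping Distributions and a Universal Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-message private information retrieval (MPIR) when the user does not know how many messages it will need. There are $M$ long messages replicated at $N$ databases, of which any $T<N$ may collude. The user holds a secret ordered list, decodes the messages in that order, and stops after a random number $P$ of them, independently of their contents. For every distribution with $\Pr(P=1)\geq\cdots\geq\Pr(P=M-1)$, including the geometric and uniform distributions, we show that the capacity is
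\[
C=\Big(1-\frac{T}{N}\Big)\frac{\E[P]}{\E[\min(P,B)]},
\]
where $B$ is an independent binomial variable with parameters $M$ and $1-\frac{T}{N}$. This holds for all $M$, $N$ and $T<N$. The converse covers nonlinear and interactive schemes that code jointly over the whole list. The achievable scheme does not depend on the distribution of $P$, never looks ahead in the list, and uses fresh randomness for each message. Hence, under these distributions, joint retrieval has no advantage over successive retrieval. For an arbitrary distribution, including a fixed $P$, the same scheme is optimal among schemes without look-ahead that keep each request private when the earlier transcript is exposed. If $N\geq 2T$, it also attains at least $\frac34$ of the unrestricted capacity.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR) lets a user download a message from replicated databases while hiding which message it is \cite{Chor}. For long messages, the cost of privacy is measured by the capacity, which is the largest number of desired symbols obtained per downloaded symbol. With $M$ messages and $N$ databases, of which any $T$ may collude, Sun and Jafar showed that the capacity is $(1+\frac{T}{N}+\cdots+(\frac{T}{N})^{M-1})^{-1}$ \cite{SJ,SJcolluding}, and that interaction does not increase it \cite{SJmultiround}.

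A user seldom needs only one message. Banawan and Ulukus \cite{BU} formulated the multi-message PIR (MPIR) problem, in which $P$ messages are desired. For $T=1$ they found the capacity when $P\geq\frac{M}{2}$ and when $P$ divides $M$, and they concluded that joint retrieval is more efficient than successive use of a single-message scheme. For $M=3$, $P=2$, $N=2$, their joint scheme has rate $\frac45$, whereas their repetition benchmark has rate $\frac57$. Later work gave schemes of lower complexity \cite{WHS1,WHS2}, treated coded and colluding databases \cite{SunZhang}, and considered structured families of demands \cite{IH}. The capacity for general $P$ is reported as open in \cite{IH}.

These works all assume that $P$ is known before the download starts. Often it is not. An inventor may have a ranked list of patents and stop reading when a colleague settles the question; a viewer may leave a playlist after any item. Joint retrieval is then a gamble, since it saves download if the user continues and wastes download if the user stops. Two questions arise. First, what is the capacity when the number of messages is uncertain? Second, how efficient can successive retrieval be? The comparison in \cite{BU} is with one particular repetition scheme, which discards most of what earlier downloads reveal about the remaining messages.

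Sequences of private requests have been studied in other models. Kazemi et al.\ \cite{Kazemi} consider a single database and a user who starts with side information. In intermittent PIR \cite{Ye}, the messages are regenerated at each time, so earlier downloads cannot help with later messages. PIR with client preprocessing \cite{CGK} downloads hints in advance to reduce the computation at the databases. These works do not address the two questions above.

In this paper, the user has an ordered list and must decode its first $t$ entries by the end of the $t$th session, in the spirit of successive refinement \cite{EquitzCover}. The user stops after a random number $P$ of sessions. We determine the capacity for all $M$, $N$ and $T<N$, provided that the probability mass function of $P$ is non-increasing on $\{1,\ldots,M-1\}$. For example, if the user continues after each message with probability $\gamma$, then
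\begin{align}\label{eq:geo}
C=\Big(1-\frac{T}{N}\Big)\frac{1-\gamma^M}{1-\left(\gamma+(1-\gamma)\frac{T}{N}\right)^M},
\end{align}
which is the Sun--Jafar capacity at $\gamma=0$. One scheme is optimal for all of these distributions, and it uses neither the rest of the list nor the randomness of earlier sessions to form a query. Thus the advantage of joint retrieval found in \cite{BU} disappears under this kind of uncertainty. We answer the second question for every distribution of $P$: the same scheme is optimal among all successive schemes in which each session is private given the earlier transcript. We do not determine the unrestricted capacity for a fixed $P$.

Each session of our scheme is a PIR scheme written in an exterior algebra. We take three ideas from the private computation scheme of Sun and Jafar \cite{SJcomputation} (see also \cite{MM}): all messages are scrambled in the same way, the sums carry alternating signs, and redundant answers are removed without changing the queries. Compressing answers against side information that is hidden from the databases also appears in \cite{CWJ}. The new step is to let different sessions act on different tensor factors of the messages. This creates linear relations between sessions, and we count them by lattice paths. The converse uses the entropy methods of \cite{SJ,SJmultiround,BU}. Its new ingredient is a recursion for the \emph{sum} of the cumulative downloads over all stopping times.

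\section{Problem Formulation}

There are $M$ independent messages $W=(W_1,\ldots,W_M)$, each uniform on $\F_q^L$. Information is measured in $q$-ary symbols. We write $[M]=\{1,\ldots,M\}$, $W_\cs=(W_i)_{i\in\cs}$, $W_{i:j}=(W_i,\ldots,W_j)$, and $\bar\cs=[M]\setminus\cs$. Each of $N$ databases stores $W$, and any $T$ of them may collude, where $1\leq T<N$. Throughout,
\begin{align}
\rho=\frac{T}{N},\qquad p=1-\frac{T}{N}.
\end{align}

The user holds a list $\theta=(\theta_1,\ldots,\theta_M)$, which is a permutation of $[M]$. A scheme has $M$ sessions, each consisting of finitely many rounds. At the start of session $t$, the user draws a private random variable $U_t$, independent of $W$ and of the past. In each round it sends one query to each database. A query may depend on the \emph{entire} list, on the randomness drawn so far, and on all answers received so far. It specifies the length of the answer, which may be zero. The answer is a string over $\F_q$, and is a function of $W$ and of the queries that the database has received so far.

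Let $Z_t$ consist of $U_1,\ldots,U_t$ and all queries and answers in the first $t$ sessions, with $Z_0$ empty. For a set $\ct$ of $T$ databases, let $V_{\ct,t}$ be their queries and answers in session $t$. We add a superscript $[\theta]$ when the list needs to be shown. The reliability constraint is
\begin{align}\label{eq:rel}
H\big(W_{\theta_t}\,\big|\,Z_t^{[\theta]}\big)=0\qquad\text{for all }\theta\text{ and }t.
\end{align}
The privacy constraint is the equality in distribution
\begin{align}\label{eq:priv}
\big(W,V^{[\theta]}_{\ct,1:M}\big)\sim\big(W,V^{[\theta']}_{\ct,1:M}\big)\qquad\text{for all }\theta,\theta'\text{ and }\ct.
\end{align}
Let $D_tL$ be the expected number of symbols downloaded in the first $t$ sessions. By (\ref{eq:priv}), $D_t$ does not depend on the list.

The user stops after session $P$, where $P\in[M]$ is independent of the messages, the list and the user's randomness. A scheme may depend on the probabilities $w_t=\Pr(P=t)$, but not on the value of $P$. As in \cite{BU}, the databases may learn $P$. The rate and the capacity are
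\begin{align}
R=\frac{\E[P]}{\E[D_P]},\qquad C=\sup R,
\end{align}
where the supremum is over all message lengths $L$ and all schemes. The upload cost is ignored. If $P$ is deterministic, any MPIR scheme can be run in the first session, so the model includes joint retrieval.

We also need a formal version of successive retrieval. A scheme is \emph{session-wise private} if the queries in session $t$ depend on the list only through $\theta_{1:t}$, and if, for every $t$ and $\ct$,
\begin{align}\label{eq:swp}
\big(W,Z^{[\theta]}_{t-1},V^{[\theta]}_{\ct,t}\big)\sim\big(W,Z^{[\theta']}_{t-1},V^{[\theta']}_{\ct,t}\big)\qquad\text{whenever }\theta_{1:t-1}=\theta'_{1:t-1}.
\end{align}
In words, a request stays private even if all of the user's earlier randomness and traffic is exposed. Running any single-message PIR scheme with fresh randomness in each session has this property. It is retained if the answers are compressed by fixed maps and decoded together with the earlier ones.

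\section{Main Results and Discussions}

Let $B$ be binomial with parameters $M$ and $p$, and independent of $P$. Define
\begin{align}\label{eq:star}
D_t^*=\frac{\E[\min(t,B)]}{p},\qquad R^*=\frac{\E[P]}{\E[D^*_P]}=p\,\frac{\E[P]}{\E[\min(P,B)]}.
\end{align}
Our main result is the following capacity theorem.

\begin{theorem}\label{thm:cap}
For all $M$, $N$, $1\leq T<N$ and $q$, if $w_1\geq w_2\geq\cdots\geq w_{M-1}$, then
\begin{align}
C=\Big(1-\frac{T}{N}\Big)\frac{\E[P]}{\E[\min(P,B)]}.
\end{align}
\end{theorem}

It follows from a statement about download profiles that involves no distribution.

\begin{theorem}\label{thm:profile}
There is a session-wise private scheme with $D_t\leq D_t^*$ for all $t\in[M]$. Conversely, every scheme, whether session-wise private or not, satisfies $D_M\geq M$ and
\begin{align}\label{eq:major}
D_1+\cdots+D_t\geq D_1^*+\cdots+D_t^*,\qquad t\in[M].
\end{align}
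\end{theorem}

The scheme is constructed in Section~\ref{sec:ach}, and the converse is proved in Section~\ref{sec:conv1}. To deduce Theorem~\ref{thm:cap}, let $w'_t=w_t$ for $t<M$ and $w'_M=0$. Since $D_M^*=M$, summation by parts gives
\begin{align}
\E[D_P]-\E[D_P^*]=w_M(D_M-M)+\sum_{t=1}^{M-1}(w'_t-w'_{t+1})\sum_{s=1}^t(D_s-D_s^*)\geq0
\end{align}
for every scheme, and the scheme of Theorem~\ref{thm:profile} attains equality.

By (\ref{eq:major}), whatever a scheme saves at one stopping time it must have overspent, in total, at earlier ones. For $M=3$, $N=2$, $T=1$, we have $(D_1^*,D_2^*,D_3^*)=(\frac74,\frac{11}{4},3)$. The schemes of \cite{SJ} and \cite{BU} achieve $D_1=\frac74$ and $D_2=\frac52$, respectively. No scheme achieves both, because $D_1+D_2\geq\frac92$.

The next corollary evaluates the capacity for two basic distributions.

\begin{corollary}\label{cor:examples}
If the user continues after each of the first $M-1$ sessions independently with probability $\gamma\in[0,1)$, the capacity is given by (\ref{eq:geo}). If $P$ is uniform on $[M]$, then
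\begin{align}\label{eq:unif}
C=\Big(1+\frac{T}{N}\cdot\frac{M-1}{M+1}\Big)^{-1}.
\end{align}
\end{corollary}

\begin{Proof}
Both distributions satisfy the condition of Theorem~\ref{thm:cap}. In the first case, $\Pr(P\geq t)=\gamma^{t-1}$ for $t\leq M$. Hence $\E[P]=\frac{1-\gamma^M}{1-\gamma}$ and $\E[\min(P,B)]=\frac{1-\E[\gamma^B]}{1-\gamma}$, where $\E[\gamma^B]=(\rho+p\gamma)^M$. In the second case, $\E[P]=\frac{M+1}{2}$ and $\E[\min(P,B)]=\E\big[B-\frac{B(B-1)}{2M}\big]=pM-\frac{p^2(M-1)}{2}$.
\end{Proof}

For session-wise private schemes, the converse holds at each stopping time separately, so no condition on the distribution is needed.

\begin{theorem}\label{thm:swp}
Every session-wise private scheme satisfies $D_t\geq D_t^*$ for all $t\in[M]$. Hence, for every distribution of $P$, the largest rate of a session-wise private scheme is $R^*$.
\end{theorem}

The proof is in Section~\ref{sec:conv2}. In particular, our scheme downloads exactly $\frac{L}{p}\Pr(B\geq t)$ symbols in session $t$. Over all $M$ sessions it downloads $ML$ symbols, so no symbol is redundant.

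Table~\ref{tab:compare} compares Theorem~\ref{thm:swp}, for fixed $P$ and $T=1$, with two results of \cite{BU}. These are the repetition rate $\frac{(N-1)(N^{M-1}+P-1)}{N^M-1}$, and the joint capacity $(1+\frac{M-P}{PN})^{-1}$ for $P\geq\frac M2$. The last column also shows that Theorem~\ref{thm:cap} does not hold for arbitrary distributions.

\begin{table}[h]
\centering
\caption{Rates for a fixed number $P$ of messages and $T=1$.}
\label{tab:compare}
\begin{tabular}{|c|c|c|c|}
\hline
$(M,P,N)$ & repetition \cite{BU} & best session-wise private & joint \cite{BU}\\
\hline
$(3,2,2)$ & $5/7$ & $8/11$ & $4/5$\\
$(4,2,2)$ & $3/5$ & $8/13$ & $2/3$\\
$(5,3,2)$ & $18/31$ & $48/73$ & $3/4$\\
$(4,2,3)$ & $7/10$ & $27/38$ & $3/4$\\
\hline
\end{tabular}
\end{table}

Our last result bounds the loss of the scheme for the remaining distributions.

\begin{corollary}\label{cor:gap}
If $N\geq2T$, then for every distribution of $P$,
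\begin{align}
R^*\geq(1-\rho+\rho^2)\,C\geq\tfrac34\,C.
\end{align}
For $T=1$ and each $N\geq 2$, no larger factor than $1-\rho+\rho^2$ is valid for all $M$ and all distributions.
\end{corollary}

\begin{Proof}
We have $D_t^*\leq\min(M,t/p)$. We show in (\ref{eq:simple}) below that every scheme has $D_t\geq t+\rho\min(t,M-t)$. With $\beta=M/t$,
\begin{align}
\frac{D_t^*}{D_t}\leq\frac{\min(\beta,1/p)}{1+\rho\min(1,\beta-1)}.
\end{align}
Since $1/p\leq2$, the right side increases for $\beta\leq1/p$ and is non-increasing afterwards. Its maximum is $1/(1-\rho+\rho^2)$, and averaging over $t$ proves the bound. For tightness, fix $P=\lceil pM\rceil\geq\frac M2$ and let $M\to\infty$. Then $D_P^*/M\to1$ by the law of large numbers. The joint scheme of \cite{BU} has $D_P=P+\rho(M-P)$, so that $D_P/M\to1-\rho+\rho^2$.
\end{Proof}

\section{Achievability Proof}\label{sec:ach}

Let $\Lambda$ be the exterior algebra on generators $e_1,\ldots,e_M$, so that $e_i\wedge e_i=0$ and $e_i\wedge e_j=-e_j\wedge e_i$. It has a basis $\{e_J:J\subseteq[M]\}$, where $e_J$ is the product of the generators indexed by $J$ in increasing order. The $e_J$ with $|J|=k$ span $\Lambda^k$. Let $\eps_i$ be left multiplication by $e_i$. Let $\iota_j$ be the linear map with $\iota_je_J=0$ and $\iota_j(e_j\wedge e_J)=e_J$ for all $J$ not containing $j$. Then $\iota_j\eps_i+\eps_i\iota_j$ is the identity if $i=j$, and zero otherwise. For $x=(x_1,\ldots,x_M)$ with $x_i\in\Lambda$, write $\partial x=\sum_i\eps_ix_i$. It follows that
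\begin{align}\label{eq:homotopy}
\sum_{i=1}^M\eps_i\iota_jx_i=x_j-\iota_j\partial x.
\end{align}
Thus a user who knows $\partial x$ can extract $x_j$ from the left side.

\subsection{Motivating Example: $M=3$ Messages, $N=2$ Databases, $T=1$}

First consider one session with $L=16$ and desired index $j$. The user applies the same secret random invertible matrix to all three messages, and views the $i$th result as a pair $X_i=(x_i,y_i)\in\Lambda\oplus\Lambda$. The answers are shown in Table~\ref{tab:example}.

\begin{table}[h]
\centering
\caption{The answers in one session for $N=2$, $T=1$.}
\label{tab:example}
\begin{tabular}{|c|c|}
\hline
Database 1 & Database 2\\
\hline
$\partial x$ & $\partial y$\\
$\partial(y+\iota_jx)$ & $\partial(x+\iota_jy)$\\
\hline
\end{tabular}
\end{table}

The query to database 1 is the matrix that maps $W_i$ to $(x_i,y_i+\iota_jx_i)$. For every $j$, this is a uniformly random invertible matrix, and the same holds at database 2. By (\ref{eq:homotopy}), the user recovers $x_j$ and $y_j$. Each entry of the table has 7 coordinates, since it has no part of degree zero. Hence $D_1=\frac{28}{16}=\frac74$.

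For three sessions, arrange each message as a $16\times16\times16$ array. Session $t$ applies the scheme along the $t$th axis, with a new secret matrix. A scrambled symbol now has three set labels $(J_1,J_2,J_3)$. Suppose that $W_3$ and $W_2$ have been retrieved. Apart from these two messages, the answers reveal exactly the symbols of $X_1$ with $1\notin J_1$ or $1\notin J_2$, which are three quarters of all its symbols. The answers of the two sessions therefore have rank $\frac{11}{4}L$, although their length is $\frac72L$. The databases can compress them to this rank without knowing the list.

With more messages, the signs matter. Take $M=4$, and suppose that $W_4$ and $W_3$ have been retrieved. The symbols that appear in no answer account for a kernel of dimension only $\frac14L+\frac14L$. There are further kernel vectors, such as
\begin{align}\label{eq:exsyz}
X_1=e_2\otimes e_1+e_1\otimes e_2,\qquad X_2=e_1\otimes e_1,
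\end{align}
where we show only the exterior parts of the first two axes. Indeed, $\eps_1X_1+\eps_2X_2=0$ whether the $\eps_i$ act on the first axis or on the second. Such vectors raise the dimension of the kernel to $\frac34L$, which gives $D_2=\frac{13}{4}=D_2^*$.

\subsection{General Achievable Scheme}

Let $\mu_k=(N-T)^kT^{M-k}$ and $m_k=N\mu_k$ for $0\leq k\leq M$. Then
\begin{align}\label{eq:budget}
T(\mu_k+\mu_{k+1})=m_k,\qquad 0\leq k<M.
\end{align}
Let $\F_0$ be a finite extension of $\F_q$ with at least $\max_kN(\mu_k+\mu_{k+1})$ elements. All queries are defined over $\F_0$. Let
\begin{align}
\cx=\bigoplus_{k=0}^M\Lambda^k\otimes\F_0^{m_k},\qquad\dim\cx=N^{M+1}.
\end{align}
We write $x^k$ for the $k$th component of $x\in\cx$. The maps $\eps_i$ and $\iota_j$ act on the exterior factor, and boldface matrices act on the other factor, so the two kinds of maps commute. A basis vector of $\cx$ is labeled by a set $J\subseteq[M]$ and an index in $[m_{|J|}]$. The fraction of basis vectors with set label $J$ is
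\begin{align}\label{eq:labels}
\frac{m_{|J|}}{N^{M+1}}=p^{|J|}\rho^{M-|J|}.
\end{align}

\begin{enumerate}
\item \textit{Message preparation:} The message symbols are grouped into symbols of a finite extension $\F$ of $\F_0$, chosen in Lemma~\ref{lem:compress}. Each message is an element of $\cx^{\otimes M}$, with scalars extended to $\F$. In the rest of this section we count symbols of $\F$, so $L=N^{M(M+1)}$. A superscript $(t)$ on a linear map means that it acts on the $t$th tensor factor.

\item \textit{Public matrices:} For each $k<M$, take a Vandermonde matrix with $N(\mu_k+\mu_{k+1})$ rows and $m_k$ columns, in which any $m_k$ rows are independent. Partition it into blocks $\mathbf G_n^k$ of $\mu_k$ rows and $\mathbf K_n^k$ of $\mu_{k+1}$ rows, for $n\in[N]$. For $1\leq k\leq M$, partition the $m_k\times m_k$ identity matrix into blocks $\mathbf E_n^k$ of $\mu_k$ rows. For $j\in[M]$, define a linear map $\Pi_n^{[j]}$ on $\cx$ by
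\begin{align}\label{eq:Pi}
\big(\Pi_n^{[j]}x\big)^k=\big(\mathbf G_n^kx^k,\ \ \mathbf K_n^kx^k+\mathbf E_n^{k+1}\iota_jx^{k+1}\big)\in\Lambda^k\otimes\F_0^{\mu_k+\mu_{k+1}},\quad 0\leq k<M.
\end{align}

\item \textit{Queries:} In session $t$, the user draws a uniformly random invertible $\F_0$-linear map $\Gamma_t$ of $\cx$, and sends $Q_{n,t}=\Pi_n^{[\theta_t]}\Gamma_t$ to database $n$.

\item \textit{Raw answers:} Database $n$ computes
\begin{align}
a_{n,t}=\sum_{i=1}^M\eps_i^{(t)}Q_{n,t}^{(t)}W_i.
\end{align}

\item \textit{Compression:} Database $n$ returns $\Phi_{n,t}\,a_{n,t}$, where $\Phi_{n,t}$ is a fixed public matrix given by Lemma~\ref{lem:compress}.
\end{enumerate}

\subsection{Decodability and Privacy}

We begin with the properties of one session on one copy of $\cx$.

\begin{lemma}[Single Session]\label{lem:single}
Let $j\in[M]$.
\begin{enumerate}
\item[(a)] For $X_1,\ldots,X_M\in\cx$, let $h^k=\sum_i\eps_iX_i^k$ and $a_n=\sum_i\eps_i\Pi_n^{[j]}X_i$. Then $(a_1,\ldots,a_N)$ and $(X_j,h^0,\ldots,h^M)$ are linear functions of each other.
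\item[(b)] For every set $\ct$ of $T$ databases, the stacked map $(\Pi_n^{[j]})_{n\in\ct}$ is surjective.
\end{enumerate}
\end{lemma}

\begin{Proof}
By (\ref{eq:homotopy}) and (\ref{eq:Pi}), the $k$th component of $a_n$ is
\begin{align}
\big(\mathbf G_n^kh^k,\ \ \mathbf K_n^kh^k+\mathbf E_n^{k+1}(X_j^{k+1}-\iota_jh^{k+1})\big),\qquad 0\leq k<M.
\end{align}
This gives one direction of (a). For the other, the blocks $\mathbf G_1^k,\ldots,\mathbf G_N^k$ form an invertible matrix. Hence the first entries give $h^k$ for all $k<M$, while $h^M=0$. The second entries then give $\mathbf E_n^{k+1}X_j^{k+1}$ for every $n$, and thus $X_j^{k+1}$. Finally, $X_j^0=\iota_jh^0$.

For (b), the blocks $\mathbf G_n^k,\mathbf K_n^k$ with $n\in\ct$ have $m_k$ rows in total by (\ref{eq:budget}), so they form an invertible matrix. Given any target value, set $x^M=0$ and solve (\ref{eq:Pi}) for $x^{M-1},\ldots,x^0$ in this order.
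\end{Proof}

The invertible maps of $\cx$ act transitively, by composition, on the surjections from $\cx$ onto a fixed space. By Lemma~\ref{lem:single}(b), the tuple $(Q_{n,t})_{n\in\ct}$ is therefore a uniformly random surjection, whatever $\theta_t$ is. It is independent of $(W,Z_{t-1})$, and the answers are fixed functions of it and of $W$. This proves both (\ref{eq:priv}) and (\ref{eq:swp}).

Lemma~\ref{lem:single}(a), applied along the $t$th tensor factor, shows that the raw answers of session $t$ determine $\Gamma_t^{(t)}W_{\theta_t}$, and hence $W_{\theta_t}$. It remains to show that the user can recover the raw answers from the compressed ones.

The coordinates of $a_{n,t}$ are linear forms in $W$. Let $\mathcal A_{n,t}$ be their span. Order these spaces first by $t$ and then by $n$, and let $\delta_{n,t}$ be the dimension of $\mathcal A_{n,t}$ modulo the sum of the preceding spaces.

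\begin{lemma}[Compression]\label{lem:compress}
The numbers $\delta_{n,t}$ do not depend on $\theta$ or on $\Gamma=(\Gamma_1,\ldots,\Gamma_M)$. If $\F$ is large enough, there are matrices $\Phi_{n,t}$ with $\delta_{n,t}$ rows such that, for every $(\theta,\Gamma)$ and every $t$, the compressed answers of the first $t$ sessions determine the raw answers of these sessions.
\end{lemma}

\begin{Proof}
Make the invertible change of variables $X_i=(\Gamma_1\otimes\cdots\otimes\Gamma_M)W_i$. Applying $\Gamma_s^{(s)}$ to $a_{n,t}$ for all $s\neq t$ does not change the span of its coordinates, and turns it into
\begin{align}\label{eq:normal}
\tilde a_{n,t}^{[\theta]}(X)=\sum_{i=1}^M\eps_i^{(t)}\big(\Pi_n^{[\theta_t]}\big)^{(t)}X_i.
\end{align}
Thus $\delta_{n,t}$ does not depend on $\Gamma$. Next, a permutation $\pi$ of $[M]$ induces an algebra automorphism $\pi_*$ of $\Lambda$, with $\pi_*\eps_i=\eps_{\pi(i)}\pi_*$ and $\pi_*\iota_j=\iota_{\pi(j)}\pi_*$. Let $\hat\pi$ apply $\pi_*$ in every tensor factor, and set $X'_{\pi(i)}=\hat\pi X_i$. Then $\tilde a_{n,t}^{[\pi\circ\theta]}(X')=\hat\pi\,\tilde a_{n,t}^{[\theta]}(X)$ for all $n$ and $t$. Thus $\delta_{n,t}$ does not depend on $\theta$.

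Fix $(\theta,\Gamma)$. The coordinates of $\Phi_{n,t}a_{n,t}$ form a basis of $\mathcal A_{n,t}$ modulo the preceding spaces if and only if a $\delta_{n,t}\times\delta_{n,t}$ determinant is nonzero. This determinant is a polynomial over $\F_0$ in the entries of $\Phi_{n,t}$. It is not the zero polynomial, because some selection of coordinates of $a_{n,t}$ is such a basis. There are finitely many pairs $(\theta,\Gamma)$, and their number does not depend on $\F$, since $\Gamma$ is defined over $\F_0$. If $|\F|$ exceeds the degree of the product of all these polynomials, some choice of matrices makes all of them nonzero. By induction along the ordering, the compressed answers and the raw answers then span the same space after every session.
\end{Proof}

This proves the reliability constraint (\ref{eq:rel}). It also shows that
\begin{align}\label{eq:dl}
D_tL=\sum_{s\leq t}\sum_{n=1}^N\delta_{n,s}=\dim\sum_{s\leq t}\sum_{n=1}^N\mathcal A_{n,s}.
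\end{align}

\subsection{Calculation of the Achievable Rate}

Consider independent trials with success probability $p$. Let $\tau_t$ be the number of trials up to and including the $t$th success, with $\tau_0=0$. The number of successes in the first $\min(\tau_t,M)$ trials is distributed as $\min(t,B)$. By Wald's identity,
\begin{align}\label{eq:wald}
D_t^*=\E[\min(\tau_t,M)].
\end{align}

Fix $t$ and let $k=M-t$. By Lemma~\ref{lem:compress}, we may assume that $\{\theta_1,\ldots,\theta_t\}=\{k+1,\ldots,M\}$, and work with (\ref{eq:normal}). By Lemma~\ref{lem:single}(a), all raw answers of the first $t$ sessions vanish if and only if $X_{k+1}=\cdots=X_M=0$ and $(X_1,\ldots,X_k)$ lies in
\begin{align}
\mathcal K=\Big\{(X_1,\ldots,X_k):\ \sum_{i=1}^k\eps_i^{(s)}X_i=0\ \text{ for }s=1,\ldots,t\Big\}.
\end{align}
Therefore (\ref{eq:dl}) gives $D_tL=ML-\dim\mathcal K$. The next lemma generalizes (\ref{eq:exsyz}). The vectors in its proof are skew-commutative counterparts of the Cramer's rule relations among the columns of a generic matrix, which appear in the Buchsbaum--Rim complex \cite{BR}. No result from \cite{BR} is needed.

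\begin{lemma}[Kernel Lower Bound]\label{lem:kernel}
We have $\dim\mathcal K\geq L\,\E[(M-\tau_t)^+]$.
\end{lemma}

\begin{Proof}
A basis vector of $(\cx^{\otimes M})^k$ is labeled by a position $a\in[k]$, by sets $J_1,\ldots,J_M\subseteq[M]$, and by indices $f_s\in[m_{|J_s|}]$ for $s\in[M]$. Call it \emph{good} if there is a chain
\begin{align}\label{eq:chain}
c_1\leq c_2\leq\cdots\leq c_t\leq a\qquad\text{with }c_s\in J_s\text{ for all }s\leq t.
\end{align}
We attach an element of $\mathcal K$ to every good basis vector, show that these elements are independent, and count them.

\textit{Construction.} Fix a good basis vector and one chain for it. For each distinct rearrangement $(c_1',\ldots,c_t',a')$ of the sequence $(c_1,\ldots,c_t,a)$, form the tuple whose entry in position $a'$ is
\begin{align}\label{eq:term}
\bigotimes_{s\leq t}\big(e_{c'_s}\wedge e_{J_s\setminus\{c_s\}}\big)\ \otimes\ \bigotimes_{s>t}e_{J_s},
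\end{align}
with the indices $f_1,\ldots,f_M$, and whose other entries are zero. This is well defined, because $a'\leq a\leq k$ and the $s$th factor still has degree $|J_s|$. Let $\xi$ be the sum of these tuples.

Fix $s\leq t$ and consider $\sum_i\eps_i^{(s)}\xi_i$. The term of a given rearrangement has $s$th factor $e_{a'}\wedge e_{c_s'}\wedge e_{J_s\setminus\{c_s\}}$. If $a'=c_s'$, this term is zero. Otherwise, exchanging $a'$ and $c_s'$ gives a different rearrangement, whose term is the negative of this one. The sum therefore vanishes, in every characteristic, and $\xi\in\mathcal K$.

\textit{Independence.} Give each basis vector the weight $(t+1)a+\sum_{s\leq t}s\sum_{c\in J_s}c$. Each term of $\xi$ is either zero or, up to sign, a basis vector of weight
\begin{align}
\kappa+\sum_{s=1}^ts\,c_s'+(t+1)a',
\end{align}
where $\kappa$ does not depend on the rearrangement. The coefficients $1,\ldots,t+1$ are strictly increasing, so this weight is maximized only by the sorted sequence (\ref{eq:chain}). The term of the sorted sequence is, up to sign, the good basis vector itself. Thus $\xi$ equals plus or minus that vector, plus vectors of strictly smaller weight. The elements attached to distinct good vectors are therefore linearly independent.

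\textit{Counting.} Fix $a$, and choose the remaining labels uniformly among their $L$ possible values. By (\ref{eq:labels}), the events $\{c\in J_s\}$ are independent and have probability $p$. Start at $(s,c)=(1,1)$ and test whether $c\in J_s$. On a success, set $c_s=c$ and increase $s$ by one. On a failure, increase $c$ by one. Stop at the $t$th success or the $a$th failure. No pair $(s,c)$ is tested twice, so the tests are independent trials. If the $t$th success comes first, we have found a chain (\ref{eq:chain}). This has probability $\Pr(\tau_t-t<a)$. Hence
\begin{align}
\dim\mathcal K\geq L\sum_{a=1}^k\Pr(\tau_t-t<a)=L\,\E[(k+t-\tau_t)^+],
\end{align}
and $k+t=M$.
\end{Proof}

By Lemma~\ref{lem:kernel} and (\ref{eq:wald}), $D_t\leq M-\E[(M-\tau_t)^+]=D_t^*$ for every $t$. This proves the achievability part of Theorem~\ref{thm:profile}.

\section{Converse Proof}

We write $\avg_\ct$ for the average over all sets of $T$ databases. Define $d_t(m)=\E[\min(\tau_t,m)]$, so that $D_t^*=d_t(M)$. We have $d_0(m)=0$ and $d_m(m)=m$. Conditioning on the first trial gives
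\begin{align}\label{eq:drec}
d_t(m+1)=1+\rho\,d_t(m)+p\,d_{t-1}(m),\qquad t\geq1,\ m\geq0.
\end{align}

Both converses use the following lemma. It states that, in any session, an average coalition gains at least a fraction $\rho$ of the information that the user gains. The treatment of interaction follows \cite{SJmultiround}.

\begin{lemma}[Session Lemma]\label{lem:session}
Fix a list, a session $t$ and a set $\cs\subseteq[M]$. For each $\ct$, let $Y_\ct$ be a function of $Z_{t-1}$ that determines $V_{\ct,1:t-1}$. Then
\begin{align}
\rho\,I(W_\cs;Z_t|Z_{t-1},W_{\bar\cs})\leq\avg_\ct I(W_\cs;V_{\ct,t}|Y_\ct,W_{\bar\cs}).
\end{align}
\end{lemma}

\begin{Proof}
Let $A_{n,r}$ be the answer of database $n$ in round $r$ of session $t$. Let $\ch_r$ consist of $Z_{t-1}$, $U_t$, and all traffic of session $t$ up to and including the queries of round $r$. Let $\ch_{\ct,r}$ consist of $Y_\ct$ and the part of this traffic seen by $\ct$. Then
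\begin{align}
\rho\,I(W_\cs;Z_t|Z_{t-1},W_{\bar\cs})&=\rho\sum_rH(A_{1:N,r}|\ch_r,W_{\bar\cs})\label{s1}\\
&\leq\avg_\ct\sum_rH(A_{\ct,r}|\ch_r,W_{\bar\cs})\label{s2}\\
&\leq\avg_\ct\sum_rH(A_{\ct,r}|\ch_{\ct,r},W_{\bar\cs})\label{s3}\\
&=\avg_\ct\sum_rI(W_\cs;A_{\ct,r}|\ch_{\ct,r},W_{\bar\cs})\label{s4}\\
&\leq\avg_\ct I(W_\cs;V_{\ct,t}|Y_\ct,W_{\bar\cs}).\label{s5}
\end{align}
Here (\ref{s1}) is the chain rule, since $U_t$ is independent of $(W,Z_{t-1})$, the queries are functions of what precedes them, and the answers are functions of $(W,\ch_r)$. Step (\ref{s2}) is Han's inequality \cite{CT}: the average entropy of $T$ out of $N$ variables is at least $\frac TN$ times their joint entropy. Step (\ref{s3}) holds because $\ch_{\ct,r}$ is a function of $\ch_r$. Step (\ref{s4}) holds because $A_{\ct,r}$ is a function of $(W,\ch_{\ct,r})$. Finally, (\ref{s5}) is the chain rule, with the non-negative terms of the queries added.
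\end{Proof}

We also note that, for every list,
\begin{align}\label{eq:info}
D_tL\geq I(W;Z_t).
\end{align}
This follows by summing (\ref{s1}) with $\cs=[M]$ over the sessions, because the entropy of an answer given its query is at most its expected length.

\subsection{Converse Proof for General Schemes}\label{sec:conv1}

For $0\leq t,k\leq M$, define
\begin{align}
g_t(k)=\frac1L\avg_\ct I(W_{1:k};V_{\ct,1:t}|W_{k+1:M}).
\end{align}
By (\ref{eq:priv}), $g_t(k)$ does not depend on the list. Also $g_0(k)=g_t(0)=0$. Lemma~\ref{lem:session} with $Y_\ct=V_{\ct,1:t-1}$ gives, for every list,
\begin{align}\label{eq:inc}
\frac{\rho}{L}\,I(W_{1:k};Z_t|Z_{t-1},W_{k+1:M})\leq g_t(k)-g_{t-1}(k).
\end{align}

Let $t\leq m\leq M$, and take a list that begins with $m,m-1,\ldots,1$. Then $Z_t$ determines $W_{m-t+1:m}$, and it contains $V_{\ct,1:t}$ for every $\ct$. Hence
\begin{align}\label{eq:user}
\frac1L I(W_{1:m};Z_t|W_{m+1:M})=t+\frac1LI(W_{1:m-t};Z_t|W_{m-t+1:M})\geq t+g_t(m-t).
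\end{align}
With $m=M$, (\ref{eq:info}) and (\ref{eq:user}) give
\begin{align}\label{eq:Dg}
D_t\geq t+g_t(M-t).
\end{align}
In particular, $D_M\geq M$. We now bound the sums of the right side of (\ref{eq:Dg}). For $0\leq t\leq m\leq M$, let
\begin{align}
F_m(t)=\sum_{s=1}^t\big(s+g_s(m-s)\big).
\end{align}

\begin{lemma}[Inductive Relation]\label{lem:ind}
For $1\leq t\leq m<M$,
\begin{align}\label{eq:Frec}
F_{m+1}(t)\geq t+\rho\,F_m(t)+p\,F_m(t-1).
\end{align}
\end{lemma}

\begin{Proof}
Use a single list that begins with $m,m-1,\ldots,1$. Then
\begin{align}
\rho\big(F_m(t)-F_m(t-1)\big)&\leq\frac\rho L\,I(W_{1:m};Z_t|W_{m+1:M})\label{i1}\\
&=\frac\rho L\sum_{s=1}^tI(W_{1:m};Z_s|Z_{s-1},W_{m+1:M})\label{i2}\\
&=\frac\rho L\sum_{s=1}^tI(W_{1:m+1-s};Z_s|Z_{s-1},W_{m+2-s:M})\label{i3}\\
&\leq\sum_{s=1}^t\big(g_s(m+1-s)-g_{s-1}(m+1-s)\big)\label{i4}\\
&=F_{m+1}(t)-F_m(t-1)-t.\label{i5}
\end{align}
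Here (\ref{i1}) is (\ref{eq:user}), and (\ref{i2}) is the chain rule. Step (\ref{i3}) holds because $Z_{s-1}$ determines $W_{m+2-s:m}$. Step (\ref{i4}) is (\ref{eq:inc}), applied with a different $k$ in each session. Step (\ref{i5}) uses the definition of $F$ and $g_0=0$. Rearranging gives (\ref{eq:Frec}).
\end{Proof}

The proof never changes the list between sessions. This is why it applies when the queries depend on the entire list.

Let $F_m^*(t)=\sum_{s\leq t}d_s(m)$. Summing (\ref{eq:drec}) shows that $F^*$ satisfies (\ref{eq:Frec}) with equality. We prove by induction on $m$ that $F_m(t)\geq F_m^*(t)$ for $0\leq t\leq m$. Both sides vanish at $t=0$, which settles $m=0$. Suppose that the claim holds for some $m<M$. For $1\leq t\leq m$, Lemma~\ref{lem:ind} gives $F_{m+1}(t)\geq F_{m+1}^*(t)$. For $t=m+1$, both sides increase by $m+1$ from their values at $t=m$, since $g_{m+1}(0)=0$ and $d_{m+1}(m+1)=m+1$. This completes the induction. By (\ref{eq:Dg}),
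\begin{align}
\sum_{s=1}^tD_s\geq F_M(t)\geq F_M^*(t)=\sum_{s=1}^tD_s^*,
\end{align}
which completes the proofs of Theorems~\ref{thm:profile} and~\ref{thm:cap}.

It remains to prove the bound used in Corollary~\ref{cor:gap}, which adapts the interference bound of \cite{BU} to our model. Sum (\ref{eq:inc}) over the first $t$ sessions, for a list whose first $\min(t,k)$ entries lie in $[k]$. This gives $g_t(k)\geq\rho\min(t,k)$. By (\ref{eq:Dg}),
\begin{align}\label{eq:simple}
D_t\geq t+\rho\min(t,M-t).
\end{align}

\subsection{Converse Proof for Session-Wise Private Schemes}\label{sec:conv2}

Let $G_t^{[\theta]}(\cs)=\frac1LI(W_\cs;Z_t^{[\theta]}|W_{\bar\cs})$. Take $t\geq1$, a nonempty set $\cs$ disjoint from $\theta_{1:t}$, and $i\in\cs$. Let $\theta'$ be a list that begins with $\theta_1,\ldots,\theta_{t-1},i$. The first $t-1$ sessions are the same under both lists. Hence
\begin{align}
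G_t^{[\theta]}(\cs)-G_{t-1}^{[\theta]}(\cs)&\geq\frac1L\avg_\ct I\big(W_\cs;V^{[\theta]}_{\ct,t}\big|Z_{t-1},W_{\bar\cs}\big)\label{w1}\\
&=\frac1L\avg_\ct I\big(W_\cs;V^{[\theta']}_{\ct,t}\big|Z_{t-1},W_{\bar\cs}\big)\label{w2}\\
&\geq\rho\big(G_t^{[\theta']}(\cs)-G_{t-1}^{[\theta]}(\cs)\big)\label{w3}\\
&=\rho\big(1+G_t^{[\theta']}(\cs\setminus\{i\})-G_{t-1}^{[\theta]}(\cs)\big).\label{w4}
\end{align}
Here (\ref{w1}) holds because $Z_t$ contains $V_{\ct,t}$, and (\ref{w2}) follows from (\ref{eq:swp}). Step (\ref{w3}) is Lemma~\ref{lem:session} with $Y_\ct=Z_{t-1}$. Step (\ref{w4}) holds because $Z_t^{[\theta']}$ determines $W_i$.

For $0\leq t\leq m\leq M$, let $b_t(m)$ be the minimum of $t+G_t^{[\theta]}(\cs)$ over all lists $\theta$ and all sets $\cs$ of size $m-t$ disjoint from $\theta_{1:t}$. Then $b_0(m)=0$ and $b_m(m)=m$, and (\ref{w4}) gives
\begin{align}
b_t(m+1)\geq1+\rho\,b_t(m)+p\,b_{t-1}(m),\qquad1\leq t\leq m<M.
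\end{align}
Comparing with (\ref{eq:drec}), induction on $m$ gives $b_t(m)\geq d_t(m)$. Finally, (\ref{eq:info}) and (\ref{eq:rel}) give
\begin{align}
D_t\geq t+G_t^{[\theta]}\big([M]\setminus\{\theta_1,\ldots,\theta_t\}\big)\geq b_t(M)\geq D_t^*.
\end{align}
Together with the scheme of Section~\ref{sec:ach}, this proves Theorem~\ref{thm:swp}.

\section{Conclusions}

We studied MPIR when the user stops after a random number $P$ of messages. When the probability mass function of $P$ is non-increasing on $\{1,\ldots,M-1\}$, the capacity is $(1-\frac TN)\,\E[P]/\E[\min(P,B)]$ for all $M$, $N$ and $T<N$. A single successive scheme achieves it, so knowing the list in advance, downloading ahead, and interacting with the databases bring no gain. For every distribution of $P$, this scheme is optimal among session-wise private schemes, and for $N\geq2T$ it attains at least $\frac34$ of the capacity.

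Two problems remain open. The first is the unrestricted capacity for other distributions, which contains the fixed-$P$ problem of \cite{BU}. The second is the message length: our scheme uses $N^{M(M+1)}$ symbols of a large field, and we do not know how much of this is necessary.

\end{document}
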